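# Necessary and Sufficient Size of a Switched Reservoir for Universality after a Washout

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiura et al. proved that a bounded universal reservoir with finitely many outputs has dense discontinuous points. We determine what can be achieved when the only discontinuity is a finite switch. Consider noiseless discrete-time reservoirs that receive inputs in $[-1,1]^n$, choose one of $N\ge2$ continuous modes at each step, and have outputs in a set of topological dimension at most $k$. Allow a washout time that depends on the target and the precision. We prove that such a reservoir can be universal if and only if
$$n\le (N-1)(k+1).$$
If the inequality holds, $2k+1$ real state variables suffice. If it fails, no continuous readout recalls even the last two inputs with a smaller worst-case error than the zero readout. For scalar Lipschitz inputs in continuous time and a sufficiently fast switching clock, we determine the optimal recall error over long horizons within a factor $1+O(1/k)$. When $N$ divides $k+1$, we determine its limit exactly.

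**Keywords:** reservoir computing; universality; switched system; memory; dimension theory

**MSC:** 41A46; 54F45; 93C30

## 1. Introduction

In reservoir computing, a fixed dynamical system, the reservoir, converts an input history into a state. A static readout is then fitted to each target. The reservoir is universal if every uniformly continuous target can be approximated in this way.

Sugiura et al. [1] showed that a universal reservoir with finitely many outputs exists. In [2], they proved that a bounded reservoir is universal exactly when it has a uniformly continuous inverse, and deduced that its discontinuous points are dense. They related this property to chaos and proposed studying gentler reservoirs of finite resolution. Roig et al. [3] extended the characterization to discrete time and examined finite resolution numerically.

A continuous reservoir of fixed dimension cannot come arbitrarily close to universality, by the Borsuk–Ulam argument used for nonlinear widths [4]. Between continuous and densely discontinuous reservoirs lie switched reservoirs, which select one of $N$ continuous update rules at each step. An otherwise continuous circuit with $c$ comparators is an example with $N=2^c$.

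We find the exact trade-off among the number $N\ge2$ of modes, the topological dimension $k$ of the state, and the number $n$ of input channels. The largest number of past inputs that can be recalled in the worst case takes only three values:
$$
\begin{cases}
\infty & \text{if } n\le (N-1)(k+1),\\
1 & \text{if } (N-1)(k+1)<n<N(k+1),\\
0 & \text{if } n\ge N(k+1).
\end{cases}
$$
In the first case, a single fixed reservoir is universal after a washout that depends on the target and the precision. Its discontinuous points are nowhere dense. In particular, with one comparator, the least possible state dimension is $n-1$, which is smaller than the dimension of a single input value.

The closest earlier results concern one static vector. The boundary $n=N(k+1)$ between the last two cases is the relation for Urysohn width proved by Gromov [5] and shown to be sharp by Balitskiy and Berdnikov [6]. Krieg et al. [7] recovered a vector in $\mathbb R^D$ to any precision from $\lceil\log_2D\rceil+1$ adaptive continuous measurements. Ullrich [8] proved a lower bound that matches this up to one measurement.

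A reservoir, however, cannot reread its input, and new values arrive while old ones are still being processed. Applied to $T$ steps, the static obstruction gives only $nT<N^T(k+1)$, which is no stronger than the one-step condition. In the other direction, batching the inputs and applying the bisection of [7] with one comparison per step uses a buffer of dimension of order $n\log n$. Our contributions are the exact threshold for streams, the failure at two steps when it is violated, and the corresponding error in continuous time.

The construction uses the shifted grids of Kolmogorov [9] and Ostrand [10]. The lower bound uses the cup-product argument of Lusternik–Schnirelmann theory, which Smale [11] applied to branching in algorithms.

Section 2 defines the model. Section 3 proves the discrete-time results. Section 4 treats the continuous-time inputs of [2] in the scalar case. Table 1 lists the main symbols.

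**Table 1.** Main symbols.

| Symbol | Definition |
|---|---|
| $I$, $A$ | $I=[-1,1]$ and $A=I^n$ |
| $U$ | Set of finite input sequences |
| $N$ | Number of modes |
| $k$ | Bound on the dimension of the output set at each time |
| $m$ | Number of real outputs |
| $E_T$, $\widetilde E_T$ | Optimal recall errors in discrete and continuous time |
| $K$, $h$ | Lipschitz bound and clock period (Section 4) |

## 2. Preliminary

All vector norms are maximum norms. Let $U=\bigcup_{t\ge0}A^t$. We identify $(u_1,\dots,u_t)$ with the left-infinite sequence $(\dots,*,*,u_1,\dots,u_t)$, where $*=(2,\dots,2)$. Indexing such sequences by the nonpositive integers, we set
$$d(v,v')=\sup_{j\ge0}2^{-j}\|v_{-j}-v'_{-j}\|. \tag{1}$$
The completion $\overline U$ is compact, and each $A^t$ is open and closed in $U$. A *reservoir* is a map $f:U\to\mathbb R^m$. A *target* is a uniformly continuous map $f^*:U\to\mathbb R$.

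**Definition 1.** A reservoir $f$ is *universal after a washout* if, for every target $f^*$ and every $\varepsilon>0$, there are a polynomial $p$ and a time $t_0$ such that
$$|f^*(u)-p(f(u))|<\varepsilon\qquad(u\in A^t,\ t\ge t_0).$$

Requiring $t_0=0$ gives the discrete-time form of the definition in [2]. That form forces $f$ to be injective, so its discontinuous points are dense in $A^t$ whenever $nt>m$.

Our constructions are time-invariant switched systems
$$x_t=F_{\sigma(x_{t-1},u_t)}(x_{t-1},u_t),\qquad f(u_1,\dots,u_t)=x_t. \tag{2}$$
Here $x_0$ is fixed, the state remains in a set $S\subset\mathbb R^m$, and $F_1,\dots,F_N:S\times A\to\mathbb R^m$ are continuous. Our lower bounds hold for the following larger class, where $\dim$ denotes covering dimension.

**Definition 2.** A reservoir $f$ has *type $(N,k)$* if $\dim f(A^t)\le k$ for every $t$, and there is a map $\sigma:U\to\{1,\dots,N\}$ such that the restriction of $f$ to each set
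$$\{u\in A^t:\ \sigma(u_1,\dots,u_s)=i_s\ \text{ for } 1\le s\le t\} \tag{3}$$
is continuous. The sets (3) are the *cells at step $t$*.

System (2) has type $(N,k)$ if $\dim S\le k$. Definition 2 places no restriction on $m$, and the switching rule may be any function of the entire past. For a cell $X$ at step $t$, the set $X\times A$ is the union of $N$ possibly empty cells at step $t+1$. We call them the *children* of $X$.

**Definition 3.** The *recall error* $e_T(f)$ is the infimum of those $\varepsilon$ for which some $t_0\ge T$ and some continuous $p:\mathbb R^m\to\mathbb R^{nT}$ satisfy
$$\|p(f(u))-(u_{t-T+1},\dots,u_t)\|\le\varepsilon\qquad(u\in A^t,\ t\ge t_0).$$
We write $E_T$ for the infimum of $e_T(f)$ over reservoirs of type $(N,k)$.

The zero readout gives $e_T(f)\le1$. Each delayed input coordinate is a target, so universality after a washout implies $e_T(f)=0$ for every $T$.

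We use two classical facts.

**Proposition 1.** *Let $S$ be a separable metric space with $\dim S\le k$.*

*(a) Every bounded continuous map $S\to\mathbb R^{k+1}$ is a uniform limit of continuous maps that omit the origin.*

*(b) If $S$ is a subspace of a compact metric space $Y$, there is a topological embedding $\iota:S\to\mathbb R^{2k+1}$ with bounded image such that $\iota^{-1}$ extends to a continuous map $\overline{\iota(S)}\to Y$.*

Part (a) is the theorem on unstable values [12, Theorem VI 1]. For (b), the compactification theorem [13, Theorem 1.7.2] gives an equivalent metric on $S$, at least as large as the given one, whose completion is compact and has dimension at most $k$. This completion embeds in $\mathbb R^{2k+1}$ by [13, Theorem 1.11.4].

## 3. Necessary and Sufficient Condition on Modes and Dimension

The main result is the following.

**Theorem 1.** *Let $n\ge1$, $N\ge2$, and $k\ge0$. The following conditions are equivalent:*

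*(i) $n\le(N-1)(k+1)$.*

*(ii) Some bounded reservoir of type $(N,k)$ is universal after a washout.*

*(iii) Some reservoir $f$ of type $(N,k)$ has $e_2(f)<1$.*

*Under these conditions, the reservoir in (ii) can be a system (2) on a bounded, not necessarily closed, set $S\subset\mathbb R^{2k+1}$ with $\dim S\le k$, whose discontinuous points in each $A^t$ lie in finitely many hyperplanes.*

Thus, any size that permits nontrivial recall of two inputs also permits universality after a washout. We obtain Theorem 1 from the following classification and a variant of its construction.

**Theorem 2.** *Let $n\ge1$, $N\ge2$, and $k\ge0$.*

*(a) If $n\le(N-1)(k+1)$, then $E_T=0$ for every $T$. For every $\varepsilon>0$, a system (2) on a compact set $S\subset\mathbb R^{2k+1}$ with $\dim S\le k$ achieves $e_T\le\varepsilon$. Its maps $F_i$ are continuous on all of $\mathbb R^{2k+1}\times A$.*

*(b) If $(N-1)(k+1)<n<N(k+1)$, then $E_1=0$ and $E_T=1$ for $T\ge2$.*

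*(c) If $n\ge N(k+1)$, then $E_T=1$ for every $T\ge1$.*

The construction rounds all but $k$ stored numbers to a grid. Let $[x]_0^1=\min\{1,\max\{0,x\}\}$. For integers $M\ge1$ and $1\le i\le N$, define a continuous function by
$$q_{M,i}\Big(\frac{l+s}{M}\Big)=\frac{l+[Ns-i+1]_0^1}{M}\qquad(l\in\mathbb Z,\ 0\le s\le1). \tag{4}$$
Suppose that each entry of a vector has been assigned a resolution $M$, which may differ between entries. An entry is *analog* if it lies outside its grid $M^{-1}\mathbb Z$. Let $Q_i$ apply the appropriate $q_{M,i}$ to every entry.

**Lemma 1.** *Each $q_{M,i}$ fixes the grid points and maps each closed grid interval into itself. If $z$ has fewer than $N(k+1)$ analog entries, then $Q_iz$ has at most $k$ analog entries for some $i$.*

**Proof of Lemma 1.** The first assertion follows from (4). An entry $(l+s)/M$ is analog after applying $Q_i$ exactly when $(i-1)/N<s<i/N$. This holds for at most one $i$, and for none if the entry was on its grid. Hence $Q_1z,\dots,Q_Nz$ have fewer than $N(k+1)$ analog entries in total. ∎

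For the lower bound, we track coordinates that still vary freely within a cell. Fix $0<\rho<1$, and use singular cohomology with coefficients in $\mathbb Z/2$. For $J\subset\{1,\dots,D\}$, let $\pi_J:I^D\to\mathbb R^J$ be the projection, and set
$$B_J=\{z\in I^D:\|\pi_Jz\|>\rho\}.$$
Let $\alpha_J\in H^{|J|}(I^D,B_J)$ be the pullback of the generator of $H^{|J|}(\mathbb R^J,\mathbb R^J\setminus\{0\})$. Then $\alpha_\emptyset=1$, and $\alpha_{J\cup J'}=\alpha_J\smile\alpha_{J'}$ for disjoint $J$ and $J'$.

We call an arbitrary set $X\subset I^D$ *$J$-essential* if $\alpha_J$ has nonzero restriction to $(W,W\cap B_J)$ for every relatively open $W\supset X$. Every nonempty set is $\emptyset$-essential.

**Lemma 2.** *Let $X\subset I^D$ be $J$-essential.*

*(a) For every $l\ge1$, the set $X\times I^l$ is $(J\cup\{D+1,\dots,D+l\})$-essential.*

*(b) If $X=X_1\cup\dots\cup X_N$ and $J_1,\dots,J_N$ are disjoint subsets of $J$, then $X_i$ is $J_i$-essential for some $i$.*

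*(c) Suppose that $|J|=k+1$, that $\varphi:X\to\mathbb R^m$ is continuous, and that $\dim\varphi(X)\le k$. Then every continuous $p:\varphi(X)\to\mathbb R^J$ satisfies*
$$\sup_{z\in X}\|p(\varphi(z))-\pi_Jz\|\ge\rho.$$

**Proof of Lemma 2.** (a) Since $I^l$ is compact, every neighborhood of $X\times I^l$ contains $W\times I^l$ for some open $W\supset X$. On this product, the class in question is the cross product of $\alpha_J|_W$ with the nonzero class of the last $l$ coordinates. It is nonzero by the Künneth theorem.

(b) Suppose that, for each $i$, the class $\alpha_{J_i}$ vanishes on an open set $W_i\supset X_i$. Put $W=\bigcup_iW_i$ and $O_i=W\cap B_{J_i}$. Excision gives
$$H^*(W_i\cup O_i,O_i)\cong H^*(W_i,W_i\cap O_i).$$
By the exact sequence of the triple $(W,W_i\cup O_i,O_i)$, the class $\alpha_{J_i}|_W$ lifts to $H^*(W,W_i\cup O_i)$. The product of these lifts lies in $H^*(W,W)=0$. Hence $\alpha_{J_1}\smile\dots\smile\alpha_{J_N}$ vanishes on $W$. This product is a factor of $\alpha_J$, which contradicts the assumption on $X$.

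(c) Suppose that the supremum is less than $\rho$. Then $p$ is bounded. Proposition 1(a) gives a continuous $G:X\to\mathbb R^J\setminus\{0\}$ with $\|G(x)-\pi_Jx\|<\rho$ on $X$. We construct a map with the same properties on a neighborhood of $X$.

For $x\in X$, choose an open ball $C_x\subset\mathbb R^J\setminus\{0\}$ centered at $G(x)$ and a number $\delta_x>0$ such that:

- $G(x')\in C_x$ whenever $x'\in X$ and $\|x'-x\|<2\delta_x$;
- $\|c-\pi_Jz\|<\rho$ whenever $c\in C_x$ and $\|z-x\|<\delta_x$.

Let $W$ be the union of the open balls of radius $\delta_x$ about $x$ in $I^D$. Take a locally finite partition of unity $(\psi_x)$ on $W$ subordinate to these balls, and set $\widetilde G(z)=\sum_x\psi_x(z)G(x)$.

Given $z\in W$, choose $x$ with the largest $\delta_x$ among those with $\psi_x(z)>0$. Every other such point is at distance less than $2\delta_x$ from $x$, so $\widetilde G(z)\in C_x$ by convexity. Thus $\widetilde G(z)\ne0$ and $\|\widetilde G(z)-\pi_Jz\|<\rho$.

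The straight-line homotopy from $\pi_J$ to $\widetilde G$ is therefore a homotopy of maps of pairs
$$(W,W\cap B_J)\to(\mathbb R^J,\mathbb R^J\setminus\{0\}).$$
Since $\widetilde G$ omits the origin, $\alpha_J$ vanishes on $W$. This is a contradiction. ∎

We call the $n$ coordinates added at one step a *block*. The next lemma accumulates free coordinates over many steps while keeping all of them in the last two blocks.

**Lemma 3.** *Let $N\ge2$, $\ell\ge0$, and $n\ge(N-1)\ell+1$. For every switching rule and every integer $t_0\ge2$, some cell at a step $t\ge t_0$ is $J$-essential, where $|J|=\ell$ and $J$ lies in blocks $t-1$ and $t$.*

**Proof of Lemma 3.** We maintain a $J$-essential cell $X$ with $J$ contained in its last block. Start with a nonempty cell at step $t_0$ and $J=\emptyset$. If $j=|J|$ equals $\ell$, we are done.

Otherwise, choose disjoint subsets $J_1,\dots,J_{N-1},J'$ of the next block with
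$$|J_1|=\dots=|J_{N-1}|=j+1,\qquad |J'|=\ell-j.$$
This is possible because $j\le\ell-1$ gives
$$(N-1)(j+1)+\ell-j=(N-2)j+N-1+\ell\le(N-1)\ell+1.$$
Set $J_N=J\cup J'$. By Lemma 2(a,b), the $i$th child of $X$ is $J_i$-essential for some $i$.

If $i=N$, this child satisfies the conclusion. If $i<N$, replace $X$ by the child and $J$ by $J_i$, which increases $j$ by one. The process ends within $\ell$ steps. ∎

**Proof of Theorem 2.** *Proof of (a).* Give all entries the same resolution $M\ge1/\varepsilon$. Let $P\subset A^T$ consist of the vectors with at most $k$ analog entries. It is a finite union of cubes of dimension at most $k$.

Start from $z=0$. On receiving $a\in A$, form $(z_2,\dots,z_T,a)$. This vector has at most $k+n<N(k+1)$ analog entries. By Lemma 1, the closed sets
$$C_i=\{(z,a)\in P\times A:\ Q_i(z_2,\dots,z_T,a)\in P\}$$
cover $P\times A$. Choose the least $i$ with $(z,a)\in C_i$, and take $Q_i(z_2,\dots,z_T,a)$ as the next state. A stored entry never leaves a closed grid interval containing its original value. Its error is therefore at most $1/M$, however often it is rounded.

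Embed $P$ in $\mathbb R^{2k+1}$ by a map $\iota$ from Proposition 1(b), and put
$$F_i(\iota(z),a)=\iota\big(Q_i(z_2,\dots,z_T,a)\big)\qquad((z,a)\in C_i). \tag{5}$$
By the Tietze theorem, each $F_i$ extends continuously to $\mathbb R^{2k+1}\times A$, and $\iota^{-1}$ extends to a continuous readout. The resulting system has $e_T\le1/M$.

*Proof of (b).* Since $n<N(k+1)$, Lemma 1 applies to the current input alone. The preceding construction with $T=1$ gives $E_1=0$.

Now take any reservoir of type $(N,k)$, any continuous readout, and any $t_0$. Lemma 3 with $\ell=k+1$ gives a cell at a step $t\ge t_0$ that is essential for $k+1$ coordinates of $(u_{t-1},u_t)$. The reservoir is continuous on this cell. By Lemma 2(c), the recall error is at least $\rho$. Since $\rho<1$ was arbitrary, $E_T=1$ for $T\ge2$.

*Proof of (c).* Take a nonempty cell at step $t_0$, and choose $N$ disjoint subsets of size $k+1$ in the next block. By Lemma 2, the error in recalling the current input is at least $\rho$ on one of its children. Let $\rho\to1$. ∎

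For $N=2$, the mode is selected by testing whether the distance to $C_1$ is zero, so one comparator suffices. To obtain a single reservoir for all targets, we refine the grid over time and stop discarding old entries.

**Proof of Theorem 1.** The implication (ii) ⇒ (iii) was noted after Definition 3. Theorem 2(b,c) gives (iii) ⇒ (i). It remains to prove (i) ⇒ (ii).

Assign the resolution $M=s$ to the entries of block $s$. Let $P_t\subset A^t$ consist of the vectors with at most $k$ analog entries, and put $P=\bigcup_{t\ge0}P_t\subset U$. Each $P_t$ is open and closed in $P$, so $\dim P\le k$.

Start from the empty sequence. On receiving $a$, replace $z$ by $Q_i(z,a)$, where $i$ is the least index for which this vector belongs to $P$. Lemma 1 shows that such an index exists. If $z(u)$ is the state after $u\in A^t$, then
$$d(u,z(u))\le\max_{1\le s\le t}\frac{2^{s-t}}{s}=\frac1t. \tag{6}$$

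Apply Proposition 1(b) to $P\subset\overline U$. Put $S=\iota(P)$ and $f(u)=\iota(z(u))$. The set of pairs $(z,a)$ with $Q_i(z,a)\in P$ is closed in $P\times A$. As in (5), the Tietze theorem gives continuous maps $F_i$ on $S\times A$ that realize $f$ as a system (2). This system is time invariant, because the state determines $t$.

Let $f^*$ be a target, and let $\varepsilon>0$. Since $f^*$ extends continuously to $\overline U$, the function $f^*\circ\iota^{-1}$ extends continuously to the compact set $\overline S$. Choose a polynomial $p$ that approximates it there within $\varepsilon/2$. Then
$$|f^*(u)-p(f(u))|\le|f^*(u)-f^*(z(u))|+\varepsilon/2.$$
By (6) and uniform continuity, this is less than $\varepsilon$ for all $u\in A^t$ once $t$ is large.

Finally, fix $t$. For any prescribed sequence of at most $t$ modes, each stored entry is a piecewise linear function of the corresponding input entry. Whether it is analog is thus locally constant outside finitely many values of that input entry. There are finitely many mode sequences. By induction on the step, the selected modes are locally constant outside finitely many coordinate hyperplanes of $A^t$. The reservoir is continuous there. ∎

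The restriction of the maps $F_i$ to $S\times A$ in Theorem 1 is unavoidable.

**Proposition 2.** *If the maps $F_i$ are continuous on all of $\mathbb R^m\times A$, no bounded reservoir (2) is universal after a washout.*

**Proof of Proposition 2.** Suppose otherwise, and choose $T$ with $nT>m$. Under the zero input, the states converge to some $x$ along a sequence of times $t_l\to\infty$.

For $\omega\in\{1,\dots,N\}^T$ and $u\in A^T$, let $\Phi_\omega(u)$ be the state reached from $x$ with inputs $u$ and prescribed modes $\omega$. Let $X_\omega$ consist of those $u$ for which the system selects $\omega$ after $t_l$ zero inputs, for infinitely many $l$. These finitely many sets cover $A^T$, so some $\overline{X_\omega}$ has nonempty interior.

For every $\varepsilon>0$, a continuous readout $p$ recalls $T$ inputs within $\varepsilon$ at all late times. Passing to the limit gives $\|p(\Phi_\omega(u))-u\|\le\varepsilon$ on $X_\omega$, and hence on its closure. Thus the continuous map $\Phi_\omega$ is injective on $\overline{X_\omega}$. This contradicts $nT>m$. ∎

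## 4. Optimal Resolution in Continuous Time

Let $V_t$ be the set of $K$-Lipschitz functions $u:[0,t]\to[-1,1]$, with the supremum metric. After a time shift, $\bigcup_tV_t$ is the input space of [2] for this scalar range.

Suppose that switching occurs at the *ticks* $h,2h,\dots$. At tick $ih$, a label in $\{1,\dots,N\}$ is chosen as an arbitrary function of $u|_{[0,ih]}$. A reservoir $f:\bigcup_tV_t\to\mathbb R^m$ has type $(N,k)$ if, for some such labeling and every $t$:

- $\dim f(V_t)\le k$;
- the restriction of $f$ is continuous on each subset of $V_t$ where the labels at all ticks $ih\le t$ are fixed.

Let $\widetilde E_T$ be the infimum of those $\varepsilon$ for which there are such a reservoir, a time $t_0\ge T$, and continuous readouts $p_\tau:\mathbb R^m\to\mathbb R$ with
$$|p_\tau(f(u))-u(t-\tau)|\le\varepsilon\qquad(u\in V_t,\ t\ge t_0,\ 0\le\tau\le T). \tag{7}$$

**Theorem 3.** *Let $N\ge2$, $k\ge1$, and $0<Kh\le2$. Put $r=\lfloor k/N\rfloor$ and $b=k-r$. For every $T\ge3h$,*
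$$\frac{Kh}{2(b+1)}\le\widetilde E_T\le\frac{Kh}{2b}. \tag{8}$$
*If $N$ divides $k+1$, then*
$$\lim_{T\to\infty}\widetilde E_T=\frac{N}{N-1}\cdot\frac{Kh}{2(k+1)}. \tag{9}$$
*Every error greater than $Kh/(2b)$ is achieved by a locally Lipschitz differential equation in $k+r+2$ variables, with one of $N$ continuous reset maps applied at each tick.*

The bounds in (8) do not depend on the horizon. With one comparator and odd $k$, the limit is exactly $Kh/(k+1)$. The resolution is thus governed by the product of the state dimension and the switching rate.

**Proof of Theorem 3.** *Upper bound.* Since $k\le N(r+1)-1$, we have $b\le(N-1)(r+1)$. Apply Theorem 2(a) with input dimension $b$, state dimension $r$, resolution $M$, and an integer horizon $T'\ge T/h+1$. Denote the state of that system by $y\in\mathbb R^{2r+1}$.

Add a clock $\theta$ and registers $w_1,\dots,w_b$, all initially zero. Put $\theta_j=jh/b$. Between ticks, let
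$$\dot y=0,\qquad\dot\theta=1,\qquad\dot w_j=\gamma\,[1-\gamma(\theta-\theta_j)]_0^1\,(u-w_j),$$
where $\gamma>0$. At a tick, update $y$ using the input $(w_1,\dots,w_b)$. Then reset $\theta$ to zero and every $w_j$ to the current input value. The registers remain in $[-1,1]$. At each fixed time, the state lies in a product of dimension at most $r+b=k$, so this reservoir has type $(N,k)$.

Consider a period beginning at a tick $ih$. While $\theta\le\theta_j$, the error $w_j-u$ starts at zero and has derivative $-\gamma(w_j-u)-\dot u$ almost everywhere. Its magnitude is therefore at most $K/\gamma$. During the next $1/\gamma$ units of time, $w_j$ moves toward input values within $K/\gamma$ of $u(ih+\theta_j)$, and afterward it is constant. Throughout the period,
$$|w_j-u(ih+\min\{\theta,\theta_j\})|\le K/\gamma.$$

After $T'+1$ ticks, the state therefore provides estimates $v_l$ of $u(ih+\xi_l)$, with error at most $1/M+K/\gamma$. The offsets $\xi_l$ are
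$$-jh/b\quad(0\le j<bT')\qquad\text{and}\qquad\min\{\theta,\theta_j\}\quad(1\le j\le b).$$
The estimates and offsets are continuous functions of the state. For $0\le\tau\le T$, the point $\xi=\theta-\tau$ is within $h/(2b)$ of some offset. Use the usual midpoint estimate for Lipschitz functions,
$$p_\tau=\tfrac12\Big(\max_l\{v_l-K|\xi-\xi_l|\}+\min_l\{v_l+K|\xi-\xi_l|\}\Big).$$
For exact samples, the maximum and minimum enclose $u(t-\tau)$ and differ by at most $Kh/b$. The error is thus at most $Kh/(2b)+1/M+K/\gamma$. Taking $M$ and $\gamma$ large proves the upper bound and the last assertion of the theorem.

*Test inputs for the lower bounds.* Suppose that (7) holds. Choose $0<s\le h$ and put $a=Ks/2\le1$. For $z_1,z_2,\ldots\in I$, let $u_z$ be the piecewise linear function with
$$u_z(0)=0,\qquad u_z(js)=az_j\quad(j\ge1).$$
This input is $K$-Lipschitz. Let block $i$ consist of the indices $j$ with $(j-1)s\in[(i-1)h,ih)$. The first $i$ blocks determine $u_z$ on $[0,ih]$. The labels therefore define cells in the parameter cubes, and each cell times the next block is the union of $N$ children.

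We use the following observation. Suppose that $ih$ is a multiple of $s$ and $(i-1)h\ge t_0$. Let $X$ be the product of a cell at step $i-1$ with the cube of block $i$. If $X$ is $J$-essential, with $|J|=k+1$ and $js\ge ih-T$ for all $j\in J$, then
$$\varepsilon\ge\rho a. \tag{10}$$

To see this, read the output at $t=ih-\zeta$, where $0<\zeta<s$. The output depends continuously on $z\in X$, because tick $ih$ has not yet occurred. For $j\in J$ with $js<ih$, the readout $p_{t-js}$ estimates $az_j$ within $\varepsilon$. If $js=ih$, the readout $p_0$ estimates $az_j$ within $\varepsilon+K\zeta$. Lemma 2(c) gives $\varepsilon+K\zeta\ge\rho a$, and (10) follows as $\zeta\to0$.

*Lower bound in (8).* Take $s=h/(b+1)$. Every block has $b+1\ge(N-1)r+1$ coordinates. Lemma 3 gives an arbitrarily late cell that is essential for $r$ coordinates in its last two blocks. By Lemma 2(a), its product with the next block is essential for $r+b+1=k+1$ coordinates. Their sampling times lie within three periods. Hence (10) applies, and letting $\rho\to1$ gives $\varepsilon\ge Kh/(2(b+1))$.

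*Proof of (9).* Now $k+1=N(r+1)$ and $b=(N-1)(r+1)$. Fix an integer $L\ge\max\{2,r\}$, and take
$$s=\frac{Lh}{Lb+1},\qquad T\ge2Lh.$$
The first $i$ blocks contain $\lceil ih/s\rceil=ib+\lceil i/L\rceil$ coordinates. Block $i$ thus has $b+1$ coordinates if $i\equiv1\pmod L$, and $b$ otherwise.

Start from a nonempty cell at a step $i_0\ge t_0/h$ divisible by $L$, with $J=\emptyset$. By Lemma 2(a,b), a cell essential for $j$ coordinates, followed by a block of size $l$, has a child essential for any prescribed number $j'$ of these $j+l$ coordinates with $Nj'\le j+l$. We apply this in three stages.

1. If $j<r$, then $j+b\ge j+(N-1)(j+2)\ge N(j+1)$. Also, $r+b\ge Nr$. We can therefore reach $r$ coordinates and keep that number until step $i_0+L$.
2. The next block has $b+1$ coordinates. Since $r+b+1=N(r+1)$, we obtain $r+1$ coordinates.
3. Since $(r+1)+b=N(r+1)$, we can keep $r+1$ coordinates until step $i_0+2L-1$.

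Taking the product with block $i_0+2L$ gives a set essential for $r+1+b=k+1$ coordinates. Their sampling times are all later than $i_0h$, and $(i_0+2L)h$ is a multiple of $s$. By (10), with $\rho\to1$,
$$\widetilde E_T\ge\frac{Kh}{2(b+1/L)}\qquad(T\ge2Lh).$$
Letting $L\to\infty$ and using (8) proves (9). ∎

Theorem 3 also gives bounds in terms of the number $m$ of real outputs. Every reservoir with $m$ outputs satisfies the dimension bound with $k=m$, while the construction uses $k+\lfloor k/N\rfloor+2$ outputs. For fixed $N$, the optimal error for $T\ge3h$ therefore lies between
$$\Big(\frac{N}{N-1}-o(1)\Big)\frac{Kh}{2m}\qquad\text{and}\qquad\Big(\frac{N+1}{N-1}+o(1)\Big)\frac{Kh}{2m}\qquad(m\to\infty).$$

The smallest case, $N=2$ and $k=1$, is essentially an analog-to-digital converter feeding a shift register, encoded in three real variables. Here $r=0$, so the mode depends only on the new sample. Two runs with the same clock phase and the same subsequent input coincide after finitely many ticks. Yet the recall error can be made arbitrarily small on any horizon by decreasing $h$. Persistent sensitivity to the initial state is thus unnecessary for approaching universality in this sense.

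## 5. Conclusions

A discrete-time reservoir with $n$ input channels, $N\ge2$ modes, and topological dimension $k$ can be universal after a washout exactly when $n\le(N-1)(k+1)$. When the inequality fails, even two consecutive inputs cannot be recalled nontrivially in the worst case. When it holds, the washout removes the need for dense discontinuities. For scalar Lipschitz inputs, the same mechanism quantifies the finite resolution proposed in [2].

As in [2], the model is noiseless. Our update maps become more intricate, and the states must be resolved more finely, as the horizon and the precision increase.

Two questions remain open here. First, the threshold is exact for topological dimension. If size is instead measured by the number of real state variables, we have shown only that its minimum lies between $k_*$ and $2k_*+1$, where $k_*=\lceil n/(N-1)\rceil-1$. Second, we have not determined whether the threshold can always be met by reservoirs with the echo state property.
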